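\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Ee}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning from Snapshots: Sharp Dependence on the Regularization in Inverse JKO Problems}
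\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a potential from $n$ unpaired samples taken before and after one Jordan--Kinderlehrer--Otto (JKO) step with entropic parameter $\epsilon$. Andrade, Peyr\'e and Poon proved a rate $n^{-1/2}$ with a constant that is exponential in the size of the potential divided by $\epsilon$. We introduce a convex Fenchel--Young loss whose forward map is a rejection sampler, and use it to determine how the error must depend on $\epsilon$. Under their model assumptions, on a domain of diameter $D$, the optimal large-sample error is of order $\epsilon e^{D^2/\epsilon}n^{-1/2}$, whatever the size of the potential. When the first snapshot has a density bounded above and below on a convex set, the exponential factor disappears, and the theory includes $\epsilon=0$. For convex potentials in dimension $d$, we then obtain the rate $n^{-1/2}$, with a constant independent of $\epsilon$, once $n$ exceeds $\epsilon^{-d/2}$ by a polylogarithmic factor. For $n\le\epsilon^{-d/2+\delta}$, the minimax rate is $n^{-1/2}+\sqrt\epsilon$ up to logarithms. In dimension $d\ge3$, the minimax exponent therefore jumps at $n\approx\epsilon^{-d/2}$. A single estimator, with no tuning parameter, attains all these rates.
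\end{abstract}

\tableofcontents

\section{Introduction}

When a population is observed through independent snapshots, the force that drives it has to be inferred without seeing any trajectory. Andrade, Peyr\'e and Poon~\cite{APP} model two consecutive snapshots by an entropic JKO step with time step $\tau$ and regularization $\epsilon$. They estimate the parameter $\theta^\star\in\RR^S$ of the potential $V^\star$ by minimizing a sharpened optimality gap. Suppose that the features are bounded by $C_\phi$ and have covariance at least $\amin$. Their stability theorem for this problem gives, with probability $1-e^{-t}$,
\begin{equation}\label{eq:old}
\|\widehat\theta_n-\theta^\star\|\lesssim
\frac{C_\phi}{\amin}\,e^{C\tau\|\theta^\star\|/\epsilon}
\Big(1+\sqrt S\,e^{\tau\|C_{V^\star}\|_\infty/\epsilon}\Big)\sqrt{\frac{t+\log S}{n}}
\end{equation}
for $n$ large enough that, in particular, the right-hand side is below $\|\theta^\star\|$. Here $C_{V^\star}=V^\star(x)+|x-y|^2/\tau$, and $C$ depends on the problem. The bound thus needs exponentially many samples in the regime where the scheme approximates a gradient flow. Both the improvement of this dependence and the case $\epsilon=0$ are left open in~\cite{APP}.

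This paper addresses both questions, with upper and lower bounds. The two exponentials in~\eqref{eq:old} have different origins. One comes from forward stability, and we remove it by changing the empirical loss so that its forward map samples from the population transport plan. The other comes from curvature. We compute its exact worst-case size, and show that it is absent when the first snapshot is spread over a convex set. What remains is a threshold at $n\approx\epsilon^{-d/2}$, below which no estimator can resolve the potential much beyond $\sqrt\epsilon$.

\subsection{Previous works}

\paragraph{Inverse JKO and inverse transport.}
Bunne et al.~\cite{Bunne} and Terpin et al.~\cite{Terpin} learn energies from snapshots through JKO steps. Persiianov et al.~\cite{Persiianov} bound the error on the potential by a population gap for the unregularized scheme. The closest result to ours is~\eqref{eq:old}, whose proof rests on the forward estimates of~\cite{APP2}. We keep the gap-loss viewpoint of~\cite{APP} and its separation of forward stability from curvature. Peyr\'e, Poon and Tron~\cite{PPT} study vanishing regularization in the different problem of learning a cost from paired samples.

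\paragraph{Estimation of transport potentials.}
On the support of the second snapshot, $-\tau V^\star$ is an entropic transport potential. Rigollet and Stromme~\cite{RS} proved parametric rates for such potentials with exponential constants. Gonz\'alez-Sanz, Nutz and Stromme~\cite{GNS} and Belomestny~\cite{Bel} give conditions for polynomial dependence on $1/\epsilon$. The latter work also uses Birkhoff's contraction in the exponential regime, and proves a two-point lower bound for costs of size $\epsilon$. Puchkin et al.~\cite{Puchkin} treat parametric classes under a KL loss on the coupling. Leung, Okada and Wong~\cite{LOW} show that, for the quadratic cost and $d>4$, the coupling density can be estimated consistently exactly when $n\epsilon^{d/2}\to\infty$. We find the same scale for a single scalar parameter, together with an error that does not depend on $\epsilon$ above it. At $\epsilon=0$ our loss is the usual semi-dual, which is analyzed over classes of smooth potentials in~\cite{HR,DNP}.

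\paragraph{Curvature of the semi-dual.}
Delalande~\cite{Del} derived strong concavity of the entropic semi-dual from the Pr\'ekopa--Leindler inequality; see also Chizat, Delalande and Va\v skevi\v cius~\cite{CDV}. Proposition~\ref{prop:prekopa} is a nonsmooth version of that argument for general soft maxima. Bounding the entropic density through the mass of small balls, as we do in Lemma~\ref{lem:N}, follows Stromme~\cite{Str}.

\paragraph{Perturbed maxima and moment matching.}
Berthet et al.~\cite{Berthet} build Fenchel--Young losses from randomly perturbed maxima, and Maddison, Tarlow and Minka~\cite{MTM} relate such maxima to exact sampling. Selection with exponential noise is the permute-and-flip mechanism of differential privacy~\cite{MS,Ding}. Here it serves to debias an entropic loss while keeping it convex. Our main lower bound uses moment matching~\cite{LNS,WY}. The new difficulty is that both priors must be supported on exact JKO steps.

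\subsection{Contributions}

The paper proceeds from the construction of the loss to upper bounds, and then to their optimality.

\begin{itemize}
\item \textbf{A gap loss based on rejection sampling.} Section~\ref{sec:loss} defines the loss, which is convex and explicit up to a one-dimensional integral and a proximal step. Above a sample-size threshold, its forward error is $C_\phi\sqrt{t/n}$ up to a universal constant (Proposition~\ref{prop:forward}).

\item \textbf{The exact exponential factor.} Under the model assumptions of~\cite{APP}, Theorem~\ref{thm:general} replaces~\eqref{eq:old} by
\[
\frac{C_\phi}{\amin}\,\frac{\epsilon}{\tau}\,e^{D^2/\epsilon}\sqrt{\frac tn}.
\]
The factors involving $S$, $\theta^\star$ and $V^\star$ are gone. Proposition~\ref{prop:twopoint} shows that the dependence on $(n,\epsilon,\tau,D)$ is optimal.

\item \textbf{Stability uniformly in $\epsilon\ge0$.} For a regular first snapshot, Theorem~\ref{thm:regular} gives a bound with no exponential factor and no negative power of $\epsilon$. The features need only be continuous.

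\item \textbf{A minimax phase transition.} Theorem~\ref{thm:minimax} shows that, for convex potentials, this bound is optimal up to constants above the threshold $n\approx\epsilon^{-d/2}$, and up to logarithms below it.
\end{itemize}

\section{The inverse JKO problem}

This section describes the model and the optimality condition on which all later estimates depend.

Let $\Zz\subset\RR^d$ be compact with diameter $D>0$, and let $\tau>0$ and $\epsilon\ge0$ be known. We write $\eta=\epsilon/\tau$ and $\Ee=D^2/\tau$. Two snapshots $\nu_1,\nu_2\in\Pp(\Zz)$ are related by
\begin{equation}\label{eq:JKO}\tag{JKO}
\nu_2\in\argmin_{\mu\in\Pp(\Zz)}\Big\{\langle V^\star,\mu\rangle+\frac1\tau W_{2,\epsilon}^2(\mu,\nu_1)\Big\},
\end{equation}
where $W_{2,\epsilon}^2(\mu,\nu)$ is the infimum of $\int|x-y|^2d\pi+\epsilon\,\KL(\pi\mid\mu\otimes\nu)$ over couplings $\pi$ of $\mu$ and $\nu$. Until Section~\ref{sec:lower}, $C$ denotes a universal constant that may change from line to line.

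\paragraph{Observations.}
The data are two independent i.i.d.\ samples $Y_1,\dots,Y_n\sim\nu_1$ and $X_1,\dots,X_n\sim\nu_2$, with empirical measures $\hat\nu_1$ and $\hat\nu_2$.

\paragraph{Parametrization.}
Given continuous maps $\phi_0:\Zz\to\RR$ and $\phi:\Zz\to\RR^S$, set $h_u=\langle u,\phi\rangle$ and $V_\theta=\phi_0+h_\theta$. We assume that $V^\star=V_{\theta^\star}$. The next assumption is in force throughout. With $\phi_0=0$, it is the setting of~\eqref{eq:old}.

\begin{assumption}\label{ass:feat}
One has $\|\phi\|\le C_\phi$ on $\Zz$, and $\Cov_{\nu_2}(\phi)\succeq\amin\mathrm{Id}$ with $\amin>0$.
\end{assumption}

In particular, $\amin\le C_\phi^2$.

\subsection{Optimality conditions}

Write $f_y^V(x)=-V(x)-|x-y|^2/\tau$ and $f_y=f_y^{V^\star}$. Let $x_y$ be a maximizer of $f_y$ on $\Zz$, chosen measurably in $y$. For $\epsilon>0$, define
\[
a(x,y)=e^{(f_y(x)-\max f_y)/\eta}\in(0,1],\qquad
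\bar a(y)=\int a(x,y)\,d\nu_2(x),\qquad
p(x,y)=\frac{a(x,y)}{\bar a(y)},
\]
and let $\pi_y=p(\cdot,y)\,\nu_2$. The following characterization is classical in rate-distortion theory~\cite{Blahut}.

\begin{lem}[Optimality]\label{lem:opt}
For $\epsilon>0$, the relation~\eqref{eq:JKO} holds if and only if
\begin{equation}\label{eq:opt}
\int p(x,y)\,d\nu_1(y)\le1\qquad\text{for every }x\in\Zz.
\end{equation}
In that case equality holds $\nu_2$-a.e., so that $\int\pi_y\,d\nu_1(y)=\nu_2$.
\end{lem}

\begin{proof}
Let $F$ be the objective in~\eqref{eq:JKO}, and let $G(\mu)=-\eta\int\log\langle e^{f_y/\eta},\mu\rangle\,d\nu_1(y)$. By the Gibbs principle, $G(\mu)$ is the minimum of $-\int f_y(x)\,d\pi+\eta\,\KL(\pi\mid\mu\otimes\nu_1)$ over all $\pi$ with $y$-marginal $\nu_1$. If $\mu'$ is the $x$-marginal of the minimizer, the chain rule for $\KL$ gives $F(\mu')\le G(\mu)\le F(\mu)$. Hence $\inf F=\inf G$, and every minimizer of $F$ minimizes $G$.

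The function $G$ is convex, and its derivative at $\nu_2$ in the direction $\mu-\nu_2$ is $\eta(1-\iint p\,d\mu\,d\nu_1)$. So $\nu_2$ minimizes $G$ exactly when~\eqref{eq:opt} holds. Since $\iint p\,d\nu_2\,d\nu_1=1$, condition~\eqref{eq:opt} forces equality $\nu_2$-a.e. Then $\nu_2'=\nu_2$, and $F(\nu_2)\le G(\nu_2)=\inf F$.
\end{proof}

For $\epsilon=0$, an optimal plan between $\nu_2$ and $\nu_1$ is concentrated on $\{f_y(x)=\max f_y\}$. We let $\pi_y$ be its conditional law given $y$, so that again $\int\pi_y\,d\nu_1=\nu_2$.

For $\epsilon>0$, the difficulty of an instance is measured by
\[
N=\max_{y\in\supp\nu_1}\frac1{\bar a(y)}
\qquad\text{and}\qquad
\gamma=\lambda_{\min}(\Gamma),\quad\text{where }\ \Gamma=\int\Cov_{\pi_y}(\phi)\,d\nu_1(y).
\]
The number $N$ bounds the expected number of draws from $\nu_2$ needed to sample $\pi_y$ by rejection. The estimator uses neither $N$ nor $\gamma$.

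\section{A gap loss based on rejection sampling}\label{sec:loss}

We start from a population loss of~\cite{APP} and change the way it is estimated.

Call $\Mm:\Cc(\Zz)\to\RR$ a \emph{soft maximum} if it is convex and nondecreasing, and satisfies $\Mm(f+c)=\Mm(f)+c$ for constants $c$. Such a map is $1$-Lipschitz in the uniform norm. Examples are
\[
\Mm_\eta(f)=\eta\log\int e^{f/\eta}d\nu_2\quad(\eta>0),\qquad \Mm_0(f)=\max_\Zz f.
\]
With sharpening weight $r=\eta$, the population loss of~\cite{APP} equals $\langle V_\theta,\nu_2\rangle+\int\Mm_\eta(f_y^{V_\theta})\,d\nu_1(y)$. For $\eta>0$ its Hessian at $\theta^\star$ is $\Gamma/\eta$. Substituting $\hat\nu_2$ inside the logarithm creates a bias, which the following definition avoids.

\begin{defn}[Rejection loss]
Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, independent of the data. Write $\EE_\xi$ and $\PP_\xi$ for integration over them alone. Set
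\[
\widehat\Mm(f)=\EE_\xi\max\Big\{\max_\Zz f,\ \max_{i\le n}\big(f(X_i)+\eta\xi_i\big)\Big\},
\qquad
\widehat J_n(\theta)=\langle V_\theta,\hat\nu_2\rangle+\int\widehat\Mm(f_y^{V_\theta})\,d\hat\nu_1(y).
\]
The estimator $\widehat\theta_n$ is any minimizer of $\widehat J_n$ on $\RR^S$.
\end{defn}

Our error bounds include the assertion that a minimizer exists, and they hold for all minimizers.

To describe the forward map, fix $y$ and suppose that $\eta>0$. Call $i$ \emph{accepted} if its score $f_y(X_i)+\eta\xi_i$ exceeds $\max f_y$. Let $A$ be the set of accepted indices, and let $I,I'$ be its best and second best elements when they exist. Let $q_y$ be the law, under $\PP_\xi$, of the point equal to $X_I$ if $A\ne\emptyset$ and to $x_y$ otherwise.

\begin{prop}[Basic properties]\label{prop:basic}
The map $\widehat\Mm$ is a soft maximum, and $\widehat J_n$ is a convex Fenchel--Young loss. For $\eta>0$, the following also hold.
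\begin{enumerate}
\item One has $\max f\le\widehat\Mm(f)\le\max f+\eta\log(en)$, and
\[
\widehat\Mm(f)=\max f+\eta\int_0^1\Big(1-\prod_{i=1}^n\big(1-s\,e^{(f(X_i)-\max f)/\eta}\big)\Big)\frac{ds}s.
\]
\item For $h\in\Cc(\Zz)$, the remainder $\widehat B_y(h)=\widehat\Mm(f_y-h)-\widehat\Mm(f_y)+\langle h,q_y\rangle$ is nonnegative.
\item Under $\PP_\xi$, the indices are accepted independently with probabilities $a_i=a(X_i,y)$. Given $A$, their ranking is uniform. If $|A|\ge2$, the gap between the two best scores is exponential with mean $\eta$, and is independent of the ranking.
\item Under the joint law of $(X_i,\xi_i)_{i\le n}$, the variable $|A|$ is binomial with parameters $n$ and $\bar a(y)$. Given $|A|\ge2$, the pair $(X_I,X_{I'})$ has law $\pi_y\otimes\pi_y$.
\end{enumerate}
\end{prop}

\begin{proof}
For fixed $\xi$, the expression defining $\widehat\Mm$ is a soft maximum, and averaging preserves this property. By Fenchel--Moreau duality, $\int\widehat\Mm(f_y^V)\,d\hat\nu_1=-\inf_{\mu\in\Pp(\Zz)}\{\langle V,\mu\rangle+\widehat\Omega_n(\mu)\}$ for a convex functional $\widehat\Omega_n$. This is the Fenchel--Young form.

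Item~1 follows from $\EE\max_i\xi_i\le\log(en)$ and from integrating the tail of the maximum. Item~2 holds for each $\xi$, because the winner for $f_y$ is a competitor for $f_y-h$. For items~3 and~4, note that for $s\ge0$,
\[
\PP_\xi\big(f_y(X_i)+\eta\xi_i>\max f_y+\eta s\big)=a(X_i,y)\,e^{-s}.
\]
Given $A$, the overshoots are therefore i.i.d.\ exponential and independent of the accepted points, which are i.i.d.\ with law $\pi_y$. The top spacing of an exponential sample is exponential with the same mean.
\end{proof}

By the definition of $\widehat B_y$, for $\eta>0$,
\begin{equation}\label{eq:expansion}
\widehat J_n(\theta^\star+u)-\widehat J_n(\theta^\star)
=\Big\langle h_u,\hat\nu_2-\int q_y\,d\hat\nu_1\Big\rangle+\int\widehat B_y(h_u)\,d\hat\nu_1(y).
\end{equation}

\begin{rem}[Related losses]
With Gumbel noise and without the term $\max_\Zz f$, the definition would give the empirical loss of~\cite{APP} at $r=\eta$, up to a constant. Keeping this term makes our loss reduce to the unregularized semi-dual where samples are scarce. It costs one proximal problem for $V_\theta$ per point $Y_j$, and this problem is convex when $\Zz$ and $\tau V_\theta+|\cdot|^2$ are.
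\end{rem}

\section{Stability}

We first give an abstract principle, and then treat arbitrary snapshots and regular first snapshots in turn. Each recovery theorem is followed by the forward and curvature estimates that it uses.

\subsection{A stability principle with slack}

The abstract theorem of~\cite{APP} requires the empirical loss to be strongly convex on a ball. This can fail at $\epsilon=0$, where the loss may be piecewise affine. We ask instead for a minorant that nearly touches the loss at $\theta^\star$ and grows quadratically on average. The proof is a one-sided concentration argument in the spirit of~\cite{Men}.

\begin{thm}[Stability from average growth]\label{thm:abstract}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $\nu$. Let $b(y,u)\ge0$ be measurable and $C_b$-Lipschitz in $u\in\RR^S$, with $b(y,0)=0$. Suppose that, for some $\alpha>0$,
\[
\int b(y,u)\,d\nu(y)\ge\alpha\|u\|^2\qquad\text{for }\|u\|\le\rho_0.
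\]
Let $t\ge1$ and $g,\varsigma\ge0$ be such that
\[
\rho:=\frac8\alpha\Big(g+C_b\frac{t+S\log(2n)}n\Big)+\sqrt{\frac{8\varsigma}\alpha}\le\rho_0.
\]
Then the following holds with probability at least $1-e^{-t}$. Every convex $J:\RR^S\to\RR$ satisfying
\begin{equation}\label{eq:minorant}
J(\theta^\star+u)-J(\theta^\star)\ge-\varsigma-g\|u\|+\frac1n\sum_{j=1}^nb(Y_j,u)\qquad\text{for all }u
\end{equation}
has a minimizer, and all its minimizers are within distance $\rho$ of $\theta^\star$.
\end{thm}

\begin{proof}
Put $s=\alpha\rho/C_b\ge8(t+S\log(2n))/n$. The sphere $\|u\|=\rho$ has an $(s\rho/4)$-net with at most $(1+8/s)^S\le(2n)^S$ points. At each of them, $b(Y_j,u)$ lies in $[0,C_b\rho]$ and has mean at least $\alpha\rho^2$. By the multiplicative Chernoff bound, the empirical mean is below $\alpha\rho^2/2$ with probability at most $e^{-ns/8}$.

A union bound and the Lipschitz property show that, with probability at least $1-e^{-t}$, the empirical mean is at least $\alpha\rho^2/4$ on the whole sphere. Since $g\rho<\alpha\rho^2/8$ and $\varsigma\le\alpha\rho^2/8$, we get $J(\theta^\star+u)>J(\theta^\star)$ there. By convexity, the same inequality holds outside the sphere.
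\end{proof}

\subsection{Application 1: Arbitrary snapshots}

Here only Assumption~\ref{ass:feat} is imposed.

\begin{thm}[Stability for arbitrary snapshots]\label{thm:general}
Let $\epsilon>0$ and $t\ge1$. If $n\ge8N(t+\log n)$ and $n\ge CC_\phi^4t/\gamma^2$, then with probability at least $1-3e^{-t}$,
\[
\|\widehat\theta_n-\theta^\star\|\le C\,\frac{\eta\,C_\phi}\gamma\sqrt{\frac tn}.
\]
In particular, if $n\ge Ce^{2D^2/\epsilon}\big(C_\phi^4t/\amin^2+\log n\big)$, then with the same probability,
\begin{equation}\label{eq:general}
\|\widehat\theta_n-\theta^\star\|\le C\,\frac{C_\phi}{\amin}\,\frac\epsilon\tau\,e^{D^2/\epsilon}\sqrt{\frac tn}.
\end{equation}
\end{thm}

\begin{proof}
Work on the event of Proposition~\ref{prop:forward}, with $\delta_n$ as defined there. The condition on $n$ gives $C_\phi^2\delta_n\le\gamma/9$. Let $\|u\|=\rho:=9\eta C_\phi\delta_n/\gamma$, so that $\|h_u\|_\infty\le\eta$. By Lemma~\ref{lem:pointwise} and~\eqref{eq:F2},
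\[
\int\widehat B_y(h_u)\,d\hat\nu_1\ge\frac1{4\eta}\int u^\top\widehat\Gamma_yu\,d\hat\nu_1\ge\frac{\gamma\rho^2}{8\eta}>C_\phi\delta_n\rho.
\]
By~\eqref{eq:F1}, the linear term in~\eqref{eq:expansion} is at least $-C_\phi\delta_n\rho$. Hence $\widehat J_n(\theta^\star+u)>\widehat J_n(\theta^\star)$ on the sphere, and convexity gives the first claim. For the second, use $N\le e^{2D^2/\epsilon}$ from Lemma~\ref{lem:N} and $\gamma\ge e^{-D^2/\epsilon}\amin$ from Lemma~\ref{lem:gap}.
\end{proof}

\subsubsection{Forward stability}

Rejection sampling has almost no bias, and the optimality condition~\eqref{eq:opt} limits the influence of each sample to $O(1/n)$. These two facts give an estimate with universal constants. Define
\[
\widehat\Gamma_y=\tfrac12\EE_\xi\big[(\phi(X_I)-\phi(X_{I'}))^{\otimes2}\,\mathbf 1_{|A|\ge2}\big].
\]

\begin{prop}[Forward stability]\label{prop:forward}
Let $\epsilon>0$, $t\ge1$ and $n\ge8N(t+\log n)$. Put $\delta_n=C_1\sqrt{t/n}$, where $C_1$ is a suitable universal constant. With probability at least $1-3e^{-t}$, for both $\nu=\nu_1$ and $\nu=\hat\nu_1$, the measure $\mu=\int q_y\,d\nu$ satisfies
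\begin{align}
\int\PP_\xi(|A|\le1)\,d\nu&\le\delta_n,&
\|\langle\phi,\mu-\nu_2\rangle\|&\le C_\phi\delta_n,\label{eq:F1}\\
\|\Cov_\mu(\phi)-\Cov_{\nu_2}(\phi)\|&\le C_\phi^2\delta_n,&
\Big\|\int\widehat\Gamma_y\,d\nu-\Gamma\Big\|&\le C_\phi^2\delta_n,\label{eq:F2}
\end{align}
where matrices carry the Frobenius norm.
\end{prop}

\begin{proof}
We use the following form of the bounded-differences inequality. Suppose that a vector-valued function of $n$ independent variables moves by at most $c/n$ in Euclidean norm when one variable is changed. Then it lies within $Cc\sqrt{t/n}$ of its mean with probability at least $1-e^{-t}$. This follows from the Efron--Stein inequality in each coordinate and McDiarmid's inequality for the norm~\cite{BLM}.

Let $F$ be a vector-valued function on $\Zz^2$ with $\|F\|\le1$, and let $T(y)=\EE_\xi[F(X_I,X_{I'})\mathbf 1_{|A|\ge2}]$. We claim that, with the stated probability,
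\begin{equation}\label{eq:claim}
\Big\|\int T\,d\nu-\int\langle F,\pi_y\otimes\pi_y\rangle\,d\nu_1\Big\|\le C\sqrt{t/n}
\qquad\text{for }\nu\in\{\nu_1,\hat\nu_1\}.
\end{equation}

\emph{Bias.} For $y\in\supp\nu_1$ we have $n\bar a(y)\ge8(t+\log n)$. Proposition~\ref{prop:basic}(4) and the Chernoff bound give
\[
\|\EE T(y)-\langle F,\pi_y\otimes\pi_y\rangle\|\le\PP(|A|\le1)\le e^{-n\bar a(y)/8}\le e^{-t}/n.
\]

\emph{Truncation.} Let $\Sigma(y)=\sum_ia(X_i,y)$ and $U=\nu_1\{y:\Sigma(y)<n\bar a(y)/2\}$. The Chernoff bound also gives $\EE U\le e^{-t}/n$, so $U\le1/n$ with probability at least $1-e^{-t}$. Let $\chi$ vanish on $[0,1/4]$, equal $1$ on $[1/2,\infty)$, and be affine in between. Set $\widetilde T=\chi(\Sigma/(n\bar a))\,T$. Then $\int\|T-\widetilde T\|\,d\nu_1\le U$.

\emph{Influence of one sample.} By Proposition~\ref{prop:basic}(3), the probability that $i$ is accepted and ranks first is
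\begin{equation}\label{eq:w}
w_i=a_i\,\EE_\xi\frac1{1+|A\setminus\{i\}|}=a_i\int_0^1\prod_{l\ne i}(1-sa_l)\,ds\le\frac{e\,a_i}{\Sigma}.
\end{equation}
Deleting $X_i$ changes $F(X_I,X_{I'})\mathbf 1_{|A|\ge2}$ only if $i$ is accepted and ranks first or second, an event of probability at most $2w_i$. So $T$ moves by at most $4w_i$. The cutoff factor moves by at most $4a_i/(n\bar a)$, and it vanishes unless $\Sigma\ge n\bar a/4$. Hence $\widetilde T(y)$ moves by at most
\[
(16e+4)\frac{a_i}{n\bar a(y)}\le\frac{48}n\,p(X_i,y).
\]
By~\eqref{eq:opt}, replacing $X_i$ by any point of $\Zz$ moves $\int\widetilde T\,d\nu_1$ by at most $96/n$. The bounded-differences inequality and the first two steps prove~\eqref{eq:claim} for $\nu_1$. Given the $X_i$, the vectors $T(Y_j)$ are i.i.d.\ and bounded by $1$. A second application of the inequality proves~\eqref{eq:claim} for $\hat\nu_1$.

Finally, apply~\eqref{eq:claim} to
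\[
F(x,x')=\frac13\Big(1,\ \frac{\phi(x)}{C_\phi},\ \frac{\phi(x)^{\otimes2}}{C_\phi^2},\ \frac{(\phi(x)-\phi(x'))^{\otimes2}}{2C_\phi^2}\Big).
\]
The first component bounds $\int\PP_\xi(|A|\le1)\,d\nu$, and hence the contribution of $\{|A|\le1\}$ to the moments of $\mu$. Since $\int\pi_y\,d\nu_1=\nu_2$, the other components give the remaining estimates.
\end{proof}

\begin{lem}[Acceptance probability]\label{lem:N}
For $y\in\supp\nu_1$ and $r>0$, one has $\bar a(y)\ge e^{-2Dr/\epsilon}\,\nu_1(\bar B(y,r))$. In particular, $N\le e^{2D^2/\epsilon}$.
\end{lem}

\begin{proof}
The gradient $\nabla_y\log p(x,y)=\frac2\epsilon\big(x-\int x'\,d\pi_y(x')\big)$ has norm at most $2D/\epsilon$, and $p(x_y,y)=1/\bar a(y)$. Apply~\eqref{eq:opt} at $x_y$ and restrict the integral to the ball. For the last claim, take $r=D$.
\end{proof}

\subsubsection{Curvature}

The curvature of $\widehat\Mm$ comes from the chance that a perturbation reverses the two best scores.

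\begin{lem}[Pointwise curvature]\label{lem:pointwise}
For $\eta>0$ and $h=h_u$,
\[
u^\top\widehat\Gamma_yu\le2(\eta+\|h\|_\infty)\,\widehat B_y(h),
\qquad
\Var_{q_y}(h)\le2u^\top\widehat\Gamma_yu+4\|h\|_\infty^2\,\PP_\xi(A=\emptyset).
\]
\end{lem}

\begin{proof}
For $i\ne j$, let $\Delta_{ij}=h(X_i)-h(X_j)$ and $k=|A\setminus\{i,j\}|$. Proposition~\ref{prop:basic}(3), Jensen's inequality and~\eqref{eq:w} give
\[
c_{ij}:=\PP_\xi(I=i,I'=j)=a_ia_j\,\EE_\xi\frac1{(k+1)(k+2)}\ge\frac{a_ia_j}2\Big(\EE_\xi\frac1{k+1}\Big)^2\ge\frac{w_iw_j}2.
\]
Thus $c_{ij}=c_{ji}$ and $u^\top\widehat\Gamma_yu=\sum_{i<j}c_{ij}\Delta_{ij}^2$. Writing $\Var_{q_y}(h)$ as a sum over pairs of outcomes proves the second inequality.

For each $\xi$, the quantity averaged in $\widehat B_y(h)$ is nonnegative. On $\{I=i,I'=j\}$ it is at least $\Delta_{ij}-\eta G$, where $\eta G$ is the gap between the two best scores and $G$ is standard exponential. For $s\ge0$, we have $\EE(s-G)_+=s-1+e^{-s}\ge s^2/(2+s)$. Therefore
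\[
\widehat B_y(h)\ge\sum_{i<j}\frac{c_{ij}\Delta_{ij}^2}{2\eta+|\Delta_{ij}|},
\]
which gives the first inequality.
\end{proof}

The worst-case size of $\gamma$ follows from Birkhoff's contraction argument~\cite{Birkhoff}.

\begin{lem}[Worst-case curvature]\label{lem:gap}
For $\epsilon>0$, one has $\gamma\ge e^{-D^2/\epsilon}\amin$.
\end{lem}

\begin{proof}
Let $Ph(y)=\langle h,\pi_y\rangle$. By Lemma~\ref{lem:opt}, the operator $P:L^2(\nu_2)\to L^2(\nu_1)$ and its adjoint are Markov operators with kernel $p$. Moreover,
\[
\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)}=e^{2\langle x-x',y-y'\rangle/\epsilon}\le e^{2D^2/\epsilon}.
\]
The odds of an event under two rows of either kernel thus differ by a factor at most $e^{2D^2/\epsilon}$. Its probabilities then differ by at most $\vartheta=\tanh(D^2/(2\epsilon))$, so both operators contract oscillations by $\vartheta$. Let $h$ be bounded and centered, with $\|h\|_{L^2(\nu_2)}=1$. The spectral theorem and Jensen's inequality give
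\[
\|Ph\|_{L^2(\nu_1)}^2\le\langle h,(P^*P)^kh\rangle^{1/k}\le\big(2\|h\|_\infty\vartheta^{2k}\big)^{1/k}\longrightarrow\vartheta^2\qquad(k\to\infty).
\]
By the law of total variance, $\int\Var_{\pi_y}(h)\,d\nu_1\ge1-\vartheta^2\ge e^{-D^2/\epsilon}$.
\end{proof}

\subsection{Application 2: A regular first snapshot}

The factor $e^{D^2/\epsilon}$ is attained by populations made of distant clusters. The next assumption excludes these, and places no further condition on $\nu_2$ or on the features.

\begin{assumption}\label{ass:reg}
There are a convex body $K\subset\Zz$ and $\kappa\ge1$ such that $\kappa^{-1}U_K\le\nu_1\le\kappa U_K$, where $U_K$ is the uniform probability measure on $K$.
\end{assumption}

\begin{thm}[Stability uniformly in the regularization]\label{thm:regular}
Let Assumption~\ref{ass:reg} hold, and let $0\le\epsilon\le D^2$ and $t\ge1$. Set
\[
\alpha_\star=\frac{\amin}{\kappa^2\Ee},
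\qquad
\varsigma=\begin{cases}0&\text{if $\epsilon=0$ or $n\ge8N(t+\log n)$,}\\ \eta\log(enN)&\text{otherwise.}\end{cases}
\]
With probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:regular}
\|\widehat\theta_n-\theta^\star\|\le C\,\frac{C_\phi}{\alpha_\star}\Big(\sqrt{\frac tn}+\frac{S\log(2n)}n\Big)+C\sqrt{\frac\varsigma{\alpha_\star}},
\end{equation}
whenever this bound is at most $\Ee/C_\phi$.

For $\epsilon>0$, one has $N\le e^2\kappa(D^2/\epsilon)^d$. If moreover $\Zz$ and $\tau V^\star+(1-\lambda)|\cdot|^2$ are convex for some $\lambda\in(0,1]$, then
\begin{equation}\label{eq:Nconvex}
N\le C_{d,\kappa}\Big(\frac{D^2}{\lambda\epsilon}\log\frac{eD^2}\epsilon\Big)^{d/2}.
\end{equation}
\end{thm}

\begin{proof}
The bounds on $N$ are proved in Section~\ref{sec:N}. For $C$ large, the smallness condition implies $t\le n$ and $C_\phi^2\delta_n\le\amin/10$. We apply Theorem~\ref{thm:abstract} with $\rho_0=\Ee/C_\phi$ and $C_b=2C_\phi$. It suffices to verify its hypotheses with $g$ of order $C_\phi\sqrt{t/n}$ and $\alpha$ of order $\alpha_\star$. Note that $\eta\le\Ee$, and that $\|h_u\|_\infty\le\Ee$ for $\|u\|\le\rho_0$.

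\emph{Case 1: $\epsilon>0$ and $n\ge8N(t+\log n)$.} Take $b(y,u)=\widehat B_y(h_u)$. On the event of Proposition~\ref{prop:forward}, the identity~\eqref{eq:expansion} gives~\eqref{eq:minorant} with $g=C_\phi\delta_n$ and $\varsigma=0$. Let $\mu=\int q_y\,d\nu_1$ and $\|u\|\le\rho_0$. By~\eqref{eq:F1}, \eqref{eq:F2}, Proposition~\ref{prop:prekopa} and Lemma~\ref{lem:pointwise},
\begin{align*}
(\amin-C_\phi^2\delta_n)\|u\|^2\le\Var_\mu(h_u)
&=\Var_{\nu_1}\big(\langle h_u,q_y\rangle\big)+\int\Var_{q_y}(h_u)\,d\nu_1\\
&\le C\kappa^2\Ee\int b(y,u)\,d\nu_1+4C_\phi^2\delta_n\|u\|^2.
\end{align*}
This is the required growth. Both $b$ and the growth property depend only on the $X_i$, so Theorem~\ref{thm:abstract} applies conditionally on them.

\emph{Case 2: all other values of $(n,\epsilon)$.} Take $b(y,u)=B_y(h_u)$, where
\[
B_y(h)=\Mm_\eta(f_y-h)-\Mm_\eta(f_y)+\langle h,\pi_y\rangle\ge0.
\]
We have $\widehat\Mm\ge\Mm_\eta$, with equality if $\eta=0$. If $\eta>0$, then $\Mm_\eta(f_y)=\max f_y+\eta\log\bar a(y)$, and Proposition~\ref{prop:basic}(1) gives $\widehat\Mm(f_y)\le\Mm_\eta(f_y)+\varsigma$ on $K$. Hence
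\[
\widehat J_n(\theta^\star+u)-\widehat J_n(\theta^\star)\ge-\varsigma+\Big\langle h_u,\hat\nu_2-\int\pi_y\,d\hat\nu_1\Big\rangle+\int b(y,u)\,d\hat\nu_1.
\]
The vectors $\langle\phi,\hat\nu_2\rangle$ and $\int\langle\phi,\pi_y\rangle\,d\hat\nu_1$ are bounded empirical means with the same expectation. So~\eqref{eq:minorant} holds with $g=CC_\phi\sqrt{t/n}$, with probability at least $1-2e^{-t}$. For $\|u\|\le\rho_0$, Proposition~\ref{prop:prekopa} and Lemma~\ref{lem:lse} give
\[
\amin\|u\|^2\le\Var_{\nu_1}\big(\langle h_u,\pi_y\rangle\big)+\int\Var_{\pi_y}(h_u)\,d\nu_1\le C\kappa^2\Ee\int b(y,u)\,d\nu_1.\qedhere
\]
\end{proof}

\subsubsection{Forward stability}\label{sec:N}

Proposition~\ref{prop:forward} applies unchanged, and it remains to bound its threshold $N$.

\begin{proof}[Proof of the bounds on $N$ in Theorem~\ref{thm:regular}]
For $y\in K$ and $r\le D$, the set $K\cap\bar B(y,r)$ contains $y+(r/D)(K-y)$. Thus $\nu_1(\bar B(y,r))\ge\kappa^{-1}(r/D)^d$. Lemma~\ref{lem:N} with $r=\epsilon/D$ gives the first bound.

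For~\eqref{eq:Nconvex}, the function $\psi=(\tau V^\star+|\cdot|^2)/2$ is $\lambda$-strongly convex on $\Zz$. Its conjugate $\psi^*$ therefore has a $\lambda^{-1}$-Lipschitz gradient $y\mapsto x_y$ on $\RR^d$. Since $-\log a(x,y)=\frac2\epsilon(\psi(x)+\psi^*(y)-\langle x,y\rangle)$, we obtain
\[
a(x_y,y')\ge e^{-|y-y'|^2/(\lambda\epsilon)}.
\]
The function $H=-\log\bar a$ is nonnegative on $\RR^d$, and equals $2\psi^*/\epsilon$ minus a smooth convex function. Hence $0\le H(y+v)\le H(y)+\langle\nabla H(y),v\rangle+|v|^2/(\lambda\epsilon)$ for all $v$. Minimizing in $v$ gives $|\nabla H|^2\le4H/(\lambda\epsilon)$, so $\sqrt H$ is $(\lambda\epsilon)^{-1/2}$-Lipschitz.

Let $y\in K$ satisfy $H(y)\ge1$, and take $r=\sqrt{\lambda\epsilon/H(y)}\le D$. On $\bar B(y,r)$ we have $H\ge H(y)-2$ and $a(x_y,\cdot)\ge e^{-1}$. Condition~\eqref{eq:opt} at $x_y$ now gives
\[
e^{H(y)}\le e^3\kappa\Big(\frac{D^2H(y)}{\lambda\epsilon}\Big)^{d/2}.
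\]
On the right, use $H(y)\le2+\log\kappa+d\log(D^2/\epsilon)$, which is the first bound.
\end{proof}

\subsubsection{Curvature}

The next estimate holds for every soft maximum. In particular, it applies to $\widehat\Mm$ for every value of the sample.

\begin{prop}[Average growth]\label{prop:prekopa}
Let Assumption~\ref{ass:reg} hold. Let $\Mm$ be a soft maximum, and let $(q_y)$ be any probability kernel such that, for $\nu_1$-a.e.\ $y$,
\[
R_y(h):=\Mm(f_y-h)-\Mm(f_y)+\langle h,q_y\rangle\ge0\qquad\text{for all }h\in\Cc(\Zz).
\]
Then, whenever $\|h\|_\infty\le\Ee$,
\[
\Var_{\nu_1}\big(\langle h,q_y\rangle\big)\le28e^2\kappa^2\Ee\int R_y(h)\,d\nu_1(y).
\]
\end{prop}

\begin{proof}
Translate so that $0\in\Zz$. The function $\Psi_s(y)=\Mm(f_y-sh+|y|^2/\tau)$ is jointly convex in $(s,y)$, because the argument of $\Mm$ is affine in $(s,y)$. The oscillation of $\Psi_0$ on $K$ is at most $2\Ee$. With $\beta=1/(2\Ee)$, the probability measure $\sigma\propto e^{-\beta\Psi_0}U_K$ therefore satisfies $(e\kappa)^{-1}\sigma\le\nu_1\le e\kappa\sigma$. Bars will denote means under $\sigma$.

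Pr\'ekopa's theorem~\cite{Prekopa} states that marginals of log-concave functions are log-concave. It shows that
\[
\Lambda(s)=\log\int e^{-\beta(\Psi_s-\Psi_0)}\,d\sigma
\]
is concave, with $\Lambda(0)=0$. Write $m(y)=\langle h,q_y\rangle$, $R(y)=R_y(h)$ and $v=\Psi_1-\Psi_0=R-m$. Since $\Psi_s-\Psi_0\ge-sm$,
\[
\Lambda(1)\le\lim_{s\downarrow0}\frac1s\log\int e^{\beta sm}\,d\sigma=\beta\bar m,
\qquad\text{that is,}\qquad
\int e^{-\beta(v-\bar v)}\,d\sigma\le e^{\beta\bar R}.
\]
We have $|v|\le\Ee$ and $0\le R\le2\Ee$. Use $e^{-s}\ge1-s+s^2/3$ for $|s|\le1$ on the left, and $e^s\le1+2s$ for $s\in[0,1]$ on the right. This yields $\Var_\sigma(v)\le12\Ee\bar R$. Consequently,
\[
\Var_\sigma(m)\le2\Var_\sigma(v)+2\int R^2\,d\sigma\le28\Ee\bar R.
\]
Passing from $\sigma$ to $\nu_1$ costs a factor $e\kappa$ on each side.
\end{proof}

\begin{lem}[Conditional variance]\label{lem:lse}
For $\eta\ge0$ and $\nu_1$-a.e.\ $y$, one has $\Var_{\pi_y}(h)\le4(\eta+2\|h\|_\infty)\,B_y(h)$ for all $h\in\Cc(\Zz)$.
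\end{lem}

\begin{proof}
Let $m$ and $v$ be the mean and variance of $h$ under $\pi_y$. If $\eta=0$, then $B_y(h)\ge m-h_{\min}$, where $h_{\min}$ is the minimum of $h$ on $\supp\pi_y$. Also $v\le\langle(h-h_{\min})^2,\pi_y\rangle\le2\|h\|_\infty(m-h_{\min})$, which proves the claim.

If $\eta>0$, put $s=\eta/(\eta+2\|h\|_\infty)$, so that $|s(h-m)|\le\eta$. By convexity,
\[
sB_y(h)\ge B_y(sh)=\eta\log\int e^{-s(h-m)/\eta}\,d\pi_y\ge\eta\log\Big(1+\frac{s^2v}{3\eta^2}\Big)\ge\frac{s^2v}{4\eta}.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that no other estimator has a substantially better dependence on $n$ and $\epsilon$. The \emph{minimax radius} of a class of instances is the infimum of all $r$ for which some estimator is within $r$ of $\theta^\star$, with probability at least $3/4$, on every instance. Estimators may use $\phi_0$ and $\phi$.

We rely on the usual testing argument. Consider two mixtures of instances with the same features, one with parameter $0$ and the other with parameter $\theta$. If their data laws are at total variation distance less than $1/2$, then the minimax radius is at least $|\theta|/2$.

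\subsection{Arbitrary snapshots}

A two-point space already matches~\eqref{eq:general} throughout its range of validity.

\begin{prop}[Optimality of the exponential factor]\label{prop:twopoint}
Let $\Zz=\{0,D\}$, $\phi_0=0$, $\phi(0)=-1$, $\phi(D)=1$ and $0<\epsilon\le D^2$. Consider the instances in which $\nu_2$ is uniform, so that $C_\phi=\amin=1$. Their minimax radius is at least $c\,\eta\min\{1,e^{D^2/\epsilon}n^{-1/2}\}$, for a universal $c>0$.
\end{prop}

\begin{proof}
Put $s=D^2/\epsilon\ge1$ and $v=2\theta/\eta\in[0,1/2]$. Then $2\pi_0(\{0\})=1+\tanh\frac{s+v}2$ and $2\pi_D(\{0\})=1-\tanh\frac{s-v}2$. Hence $\int\pi_y\,d\nu_1=\nu_2$, and~\eqref{eq:opt} holds, for the choice
\[
\nu_1(\{0\})=\frac12\Big(1-\frac{\sinh v}{\sinh s}\Big).
\]
The $\chi^2$-divergence of this law from the one with $v=0$ is $(\sinh v/\sinh s)^2\le Cv^2e^{-2s}$. Take $v$ to be a small multiple of $\min\{1,e^sn^{-1/2}\}$.
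\end{proof}

\subsection{Regular first snapshots}

Consider the instances with $\Zz=[-1,1]^d$, $\tau=S=1$, $|\theta^\star|\le1$ and $V^\star$ convex, which satisfy Assumptions~\ref{ass:feat} and~\ref{ass:reg} with $C_\phi=1$, $\amin=1/18$ and $\kappa=6$. Let $\mathfrak R(n,\epsilon)$ be their minimax radius.

\begin{thm}[Minimax phase transition]\label{thm:minimax}
Let $\delta\in(0,d/2)$. There is $\epsilon_0>0$ such that the following hold for $0\le\epsilon\le\epsilon_0$. All constants, including $\epsilon_0$, depend only on $d$ and $\delta$.
\begin{itemize}
\item[(i)] If $\epsilon=0$, or if $n\ge C\epsilon^{-d/2}\log^{1+d/2}(1/\epsilon)$, then $\mathfrak R(n,\epsilon)\asymp n^{-1/2}$.
\item[(ii)] If $\epsilon>0$ and $n\le\epsilon^{-d/2+\delta}$, then
\[
\frac1{\sqrt n}+\frac{\sqrt\epsilon}{\log^d(1/\epsilon)}\ \lesssim\ \mathfrak R(n,\epsilon)\ \lesssim\ \frac1{\sqrt n}+\sqrt{\epsilon\log(1/\epsilon)}.
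\]
\end{itemize}
Moreover, $\sup_{0\le\epsilon\le1}\mathfrak R(n,\epsilon)=n^{-1/\max(d,2)+o(1)}$ as $n\to\infty$.
\end{thm}

\begin{proof}
For the upper bounds, project $\widehat\theta_n$ onto $[-1,1]$, with value $0$ if no minimizer exists. Apply Theorem~\ref{thm:regular} with $t=3$ and $\lambda=1$. When its smallness condition fails, the right-hand side of~\eqref{eq:regular} is bounded below, and the trivial bound $2$ suffices. Appendix~\ref{app:lattice} proves the lower bound $\sqrt\epsilon/\log^d(1/\epsilon)$ in~(ii). Appendix~\ref{app:param} proves the lower bound $n^{-1/2}$ for every $n$ and all small $\epsilon\ge0$.

For the last claim, \eqref{eq:Nconvex} shows that $\varsigma\ne0$ only if $\epsilon\le n^{-2/d+o(1)}$, and then $\varsigma\le n^{-2/d+o(1)}$. This gives the upper bound. For the lower bound, apply~(ii) with $\epsilon=n^{-1/(d/2-\delta)}$ and $\delta$ arbitrarily small.
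\end{proof}

For $d\ge3$, the optimal error thus falls from about $\epsilon^{1/2}$ to about $\epsilon^{d/4}$ as $\log n/\log(1/\epsilon)$ crosses $d/2$. In particular, the exponent $d/2$ in the sample size required in~(i) cannot be lowered.

\section{Conclusion}

Estimating the entropic forward map by rejection sampling gives a convex gap loss whose forward error has universal constants. For arbitrary snapshots, this yields the optimal factor $\epsilon e^{D^2/\epsilon}$. For a regular first snapshot, it yields bounds that hold uniformly down to $\epsilon=0$, and these identify the minimax exponents for convex potentials on both sides of $n\approx\epsilon^{-d/2}$.

Some points are not settled here. Theorem~\ref{thm:minimax} leaves a logarithmic gap in~(ii), and it does not describe the transition window. Its hard instances use nonsmooth potentials that depend on $\epsilon$, so a fixed smooth model may allow a better rate below the threshold. Finally, our upper bounds concern the new loss. We do not know whether the KL-sharpened estimator of~\cite{APP} attains them, or how to extend the construction to inverse unbalanced transport with two penalized marginals.

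\begin{thebibliography}{99}
\small
\bibitem{APP} F.~Andrade, G.~Peyr\'e and C.~Poon. Learning from samples: inverse problems over measures. arXiv:2505.07124, 2025.
\bibitem{APP2} F.~Andrade, G.~Peyr\'e and C.~Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.
\bibitem{Bel} D.~Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.
\bibitem{Berthet} Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P.~Vert and F.~Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.
\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{Blahut} R.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inform. Theory} 18, 1972.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
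\bibitem{Bunne} C.~Bunne, L.~Papaxanthos, A.~Krause and M.~Cuturi. Proximal optimal transport modeling of population dynamics. \emph{AISTATS}, 2022.
\bibitem{CDV} L.~Chizat, A.~Delalande and T.~Va\v skevi\v cius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.
\bibitem{Del} A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}, 2022.
\bibitem{Ding} Z.~Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. Preprint, 2021.
\bibitem{DNP} V.~Divol, J.~Niles-Weed and A.-A.~Pooladian. Optimal transport map estimation in general function spaces. Preprint, 2022.
\bibitem{GNS} A.~Gonz\'alez-Sanz, M.~Nutz and A.~J.~Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.
\bibitem{HR} J.-C.~H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49, 2021.
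\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LOW} P.~K.~Leung, R.~Okada and S.~L.-H.~Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.
\bibitem{MTM} C.~Maddison, D.~Tarlow and T.~Minka. A$^*$ sampling. \emph{NeurIPS}, 2014.
\bibitem{MS} R.~McKenna and D.~Sheldon. Permute-and-flip: a new mechanism for differentially private selection. \emph{NeurIPS}, 2020.
\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{Persiianov} M.~Persiianov, J.~Chen, P.~Mokrov, A.~Tyurin, E.~Burnaev and A.~Korotin. Learning of population dynamics: inverse optimization meets JKO scheme. arXiv:2506.01502, 2025.
\bibitem{PPT} G.~Peyr\'e, C.~Poon and O.~Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.
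\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{Puchkin} N.~Puchkin, D.~Suchkov, A.~Naumov and D.~Belomestny. Tight bounds for Schr\"odinger potential estimation in unpaired data translation. arXiv:2508.07392, 2025.
\bibitem{RS} P.~Rigollet and A.~J.~Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.
\bibitem{Str} A.~J.~Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. Preprint, 2023.
\bibitem{Terpin} A.~Terpin, N.~Lanzetti, M.~Gadea and F.~D\"orfler. Learning diffusion at lightspeed. \emph{NeurIPS}, 2024.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\end{thebibliography}

\appendix

\section{The lower bound below the threshold}\label{app:lattice}

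We hide a constant force in random weights on a lattice. The main step is to construct snapshots that depend affinely on a weight $u$, and that solve the JKO problem for two different potentials at alternating values of $u$. Notation introduced in the appendices is local to them.

Fix an integer $R>d/(2\delta)$. Constants may depend on $d$ and $R$, and $\epsilon$ is small. Let $b_0>0$ be the absolute constant defined in Step~3. Set $L=4d\log(1/\epsilon)$, let $m$ be the largest even integer with $mL\le2\sqrt{b_0/\epsilon}$, and put $\ell=\epsilon mL/2$. Then $\ell^2\le b_0\epsilon$ and $m\ell\le1$. We use the variables
\[
x=\ell s,\qquad y=\frac z{mL},\qquad V(x)=\epsilon\Psi(x/\ell)-|x|^2.
\]
In these variables, $f_y^V(x)/\eta=\langle s,z\rangle-\Psi(s)$ up to a function of $z$. The potential $V$ is convex as soon as $\Psi-b_0|\cdot|^2$ is.

\paragraph{Step 1: One cell.}
Let $Q=[-L/2,L/2]^d$, and fix $v^\circ\in\{0,1\}^d$. For $v\in\{0,1\}^d$, let $q_v(u)$ equal $u$ if $v=v^\circ$, and $1$ otherwise. Define
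\[
r_v(u,c;\zeta)=\frac{q_v(u)\,e^{cv_1+\langle v,\zeta\rangle}}{\sum_{v'}q_{v'}(u)\,e^{cv'_1+\langle v',\zeta\rangle}},
\qquad
\varrho_u(\zeta)=1+(u-1)\,r_{v^\circ}(1,0;\zeta).
\]
For $0\le j\le R$, let $u_j=1+j/(2R)$. Let $c_j=0$ for even $j$ and $c_j=c$ for odd $j$. We claim that, for $c=c_*L^{1-d}$ with $c_*>0$ a small constant, a single function $\chi:Q\to[-1/2,1/2]$ satisfies
\begin{equation}\label{eq:cell}
\int_Qr_v(u_j,c_j;\cdot)\,(\varrho_{u_j}+\chi)=q_v(u_j)(L/2)^d\qquad\text{for all $j$ and $v$.}
\end{equation}

Since $r_v(u,0;\cdot)\varrho_u=q_v(u)r_v(1,0;\cdot)$, symmetry shows that~\eqref{eq:cell} holds when $c=0$ and $\chi=0$. With $\bar r=\sum_{v:v_1=1}r_v$, we have $|\partial_cr_v|\le\bar r(1-\bar r)\le Ce^{-|\zeta_1|}$ for $c\in[0,1]$. So~\eqref{eq:cell} prescribes values of size $O(cL^{d-1})$ for the integrals $\int r_v(u_j,c_j;\cdot)\chi$. Because $\sum_vr_v=1$, it is enough to impose them for $v\ne0$, together with $\int\chi=0$.

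We check that the constant $1$ and the functions $r_v(u_j,0;\cdot)$, for $v\ne0$ and $0\le j\le R$, are linearly independent on $[0,1]^d$. In the variables $t_i=e^{\zeta_i}$, a linear relation is an identity of rational functions
\[
\sum_{j=0}^R\frac{A_j(t)}{P_j(t)}=\text{constant},\qquad P_j(t)=\sum_vq_v(u_j)\,t^v,
\]
where each $A_j$ is multi-affine and $A_j(0)=0$. Two distinct $P_j$ differ by a nonzero multiple of a monomial, and $P_j(0)\ne0$. They are therefore coprime, and so $P_j$ divides $A_j$. Since $P_j$ has degree one in every variable, $A_j$ is a scalar multiple of $P_j$. Evaluating at $0$ gives $A_j=0$, as required.

By continuity, the Gram matrix of $1$ and the $r_v(u_j,c_j;\cdot)$, $v\ne0$, in $L^2([0,1]^d)$ has a bounded inverse for small $c$. It does not otherwise depend on $L$. Take $\chi$ in the span of these functions on $[0,1]^d$, and zero elsewhere. This solves~\eqref{eq:cell} with $\|\chi\|_\infty\le CcL^{d-1}\le1/2$.

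\paragraph{Step 2: Gluing the cells.}
Let $\mathcal L=\{0,\dots,m\}^d$, and call a site \emph{odd} if all its coordinates are odd. A \emph{configuration of type} $\iota\in\{0,1\}$ gives each odd site a weight $q_k=u_{j(k)}$ with $j(k)\equiv\iota\pmod2$. All other sites have weight $q_k=1$.

Tile $B=[0,mL]^d$ by the cells $L(k+[0,1]^d)$, with local coordinate $\zeta=z-L(k+\frac12\mathbf 1)\in Q$. Exactly one of the sites $k+v$, $v\in\{0,1\}^d$, of a cell is odd. It determines $v^\circ$ and $u$, and we set $\varrho^0=\varrho_u+\chi$ on that cell. The site $k$ belongs to $\omega_k=\prod_i\omega(k_i)$ cells, where $\omega(0)=\omega(m)=1$ and $\omega=2$ otherwise. Let
\[
G(z)=\sum_{k\in\mathcal L}q_k\,e^{\iota ck_1+\langle k,z\rangle-L|k|^2/2},
\]
and let $\Pi_k(z)$ be the $k$th term of this sum divided by $G(z)$.

On the cell with corner $k$, the exponent of the site $k+v$, for $v\in\mathbb Z^d$, equals
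\[
\iota cv_1+\langle v,\zeta\rangle-\frac L2\sum_iv_i(v_i-1)
\]
up to a term independent of $v$. The sites with $v\notin\{0,1\}^d$ thus carry a share $O(e^{-L/2})=O(\epsilon^{2d})$ of $G$. By~\eqref{eq:cell},
\[
\sum_k\Big|\int_B\Pi_k\varrho^0-\omega_kq_k(L/2)^d\Big|\le C(mL)^d\epsilon^{2d}.
\]

To remove this error, choose unit cubes $U_k\subset B$ with a corner at $Lk$. They are disjoint, and $\Pi_k\ge3/4$ on $U_k$. The matrix $(\int_{U_k}\Pi_{k'})_{k',k}$ has columns summing to $1$, so it is within $1/2$ of the identity in the $\ell^1$ operator norm. Hence there is $\varrho=\varrho^0+\sum_k\beta_k\mathbf 1_{U_k}$ with
\begin{equation}\label{eq:mass}
\int_B\Pi_k\varrho=\omega_kq_k(L/2)^d\quad\text{for all }k,
\qquad
\sum_k|\beta_k|\le C(mL)^d\epsilon^{2d}=o(1).
\end{equation}
In particular, $1/4\le\varrho\le3$. Set
\[
\tilde\nu_1=\varrho(mLy)\,\mathbf 1_{[0,1]^d}(y)\,dy,\qquad
\tilde\nu_2=(2m)^{-d}\sum_k\omega_kq_k\,\delta_{\ell k}.
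\]
By~\eqref{eq:mass}, these measures have the same mass, which lies in $[1,3/2]$. Let $\nu_1$ and $\nu_2$ be their normalizations. Assumption~\ref{ass:reg} holds with $\kappa=6$.

\paragraph{Step 3: A common convex potential.}
Define
\[
F(s)=\log\Big((2/L)^d\int_Be^{\langle s,z\rangle}\frac{\varrho(z)}{G(z)}\,dz\Big).
\]
By~\eqref{eq:mass}, $F(k)=L|k|^2/2+\log\omega_k-\iota ck_1$ on $\mathcal L$. If $\Psi$ takes these same values on $\mathcal L$, then $\int p(\ell s,y)\,d\nu_1(y)=e^{F(s)-\Psi(s)}$. By Lemma~\ref{lem:opt}, we need such a $\Psi$ with $\Psi\ge F$. It must depend on the configuration only through its type.

We first show that $\partial_i^2F\ge2b_0$ on $[0,m]^d$. This derivative is the variance of $z_i$ under the density proportional to $e^{\langle s,z\rangle}\varrho/G$. Let $G_1(z)=\sum_{k=0}^me^{kz-Lk^2/2}$. Since $\varrho\in[1/4,3]$ and $q_k\in[1,3/2]$, the marginal density of $z_i$ is at most $18g$, where $g$ is the probability density on $[0,mL]$ proportional to $e^{s_iz}/G_1(z+\iota c\mathbf 1_{i=1})$.

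Now $(\log G_1)'(z)$ is the mean of a discrete Gaussian on $\{0,\dots,m\}$ with center $z/L$ and precision $L$. For large $L$, it follows that $|(\log g)'(z)-(s_i-z/L)|\le2$ on $[0,mL]$. A maximizer $z_0$ of $g$ therefore satisfies $|s_i-z_0/L|\le2$, and $|(\log g)'|\le5$ within distance $1$ of $z_0$. Hence $g\le e^5$. A density bounded by $M$ has variance at least $1/(12M^2)$, so we may take $2b_0=1/(12(18e^5)^2)$.

Define $P$ on $[0,m]$ by requiring $P(t)-b_0t^2$ to be the piecewise affine interpolant of the values $(L/2-b_0)k^2+\log\omega(k)$ at the integers. Writing $\bar t$ for the projection of $t$ onto $[0,m]$, extend it by $P(t)=P(\bar t)+mL|t-\bar t|+b_0|t-\bar t|^2$. Set
\[
\Psi_\iota(s)=\sum_{i=1}^dP(s_i)-\iota c\,\bar s_1.
\]
On $[0,m]^d$, the function $F-b_0|\cdot|^2$ is convex in each coordinate. On each unit cube it thus lies below its multi-affine interpolant, which is $\Psi_\iota-b_0|\cdot|^2$. The inequality $F\le\Psi_\iota$ extends to $\RR^d$ because $|\partial_iF|\le mL$. So~\eqref{eq:JKO} holds.

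The function $\Psi_\iota-b_0|\cdot|^2$ is a sum of piecewise affine functions of one variable. Their slopes jump by at least $L/2-O(1)$ at each of $0,\dots,m$, so it is convex. The two potentials are therefore convex. They equal $V_{\iota\theta}$ for
\[
\phi_0(x)=\epsilon\Psi_0(x/\ell)-|x|^2,\qquad
\phi(x)=-\frac{\overline{x_1/\ell}}{m},\qquad
\theta=\epsilon cm\asymp\frac{\sqrt\epsilon}{L^d}.
\]
We have $|\phi|\le1$. Under the weights $\omega_k/(2m)^d$, the variance of $k_1/m$ is at least $1/12$. Since $\nu_2$ dominates $2/3$ times these weights, $\Var_{\nu_2}(\phi)\ge1/18$. Every configuration thus belongs to the class of Theorem~\ref{thm:minimax}.

\paragraph{Step 4: The two types cannot be distinguished.}
Under type $\iota$, draw the $j(k)$ independently, with probabilities $2^{1-R}\binom Rj$ for $j\equiv\iota\pmod2$. Let $n'=2\epsilon^{-d/2+\delta}\ge2n$, and observe independent Poisson processes with intensities $n'\tilde\nu_1$ and $n'\tilde\nu_2$. With probability $1-o(1)$ as $\epsilon\to0$, both have at least $n$ points, and they then provide the original samples. It suffices to show that the two Poisson mixtures are at total variation distance $o(1)$.

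By~\eqref{eq:mass}, replacing $\varrho$ by $\varrho^0$ changes each law by $O(n'\epsilon^{2d})=o(1)$. After this replacement, the intensities are affine in the weights. The observation is the superposition of a process that does not depend on the configuration and, for each odd site $k$, of a Poisson number of points from a fixed distribution. That number has mean $(q_k-1)\mu$, where $\mu=2n'/m^d$. Here it is essential that $\chi$ is the same for both types.

For $E\subset\mathbb N$, let $g_E(u)$ be the probability that a Poisson variable of mean $(u-1)\mu$ lies in $E$. Then $|g_E^{(R)}|\le(2\mu)^R$. The probabilities of $E$ under the two mixtures of one count differ by
\[
2^{1-R}\Big|\sum_{j=0}^R(-1)^j\binom Rjg_E(u_j)\Big|\le2^{1-R}(2R)^{-R}(2\mu)^R\le\mu^R.
\]
The counts are independent, so the total distance is at most
\[
m^d\mu^R\le C\epsilon^{-d/2}\big(L^d\epsilon^\delta\big)^R=o(1).
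\]
Hence $\mathfrak R(n,\epsilon)\ge\theta/2\gtrsim\sqrt\epsilon/\log^d(1/\epsilon)$.\qed

\section{The parametric lower bound}\label{app:param}

We show that $\mathfrak R(n,\epsilon)\gtrsim n^{-1/2}$ for all $n$ and all small $\epsilon\ge0$. The construction applies a small constant force to a population confined to an interval. It is enough to treat $d=1$: in higher dimension, take products of the snapshots and sums of the potentials, with the instance $v=0$ below in the remaining coordinates.

Let $M=48$, $\mathcal I=[-1/(2M),1/(2M)]$ and $\sigma^2=\epsilon/2$, and suppose first that $\epsilon>0$. Let $\nu_1$ be uniform on $[-1,1]$. For $x\in\mathcal I$ and $v\in[0,1/8]$, define
\[
g(x\mid y)=\frac{e^{(xy-Mx^2/2)/\sigma^2}}{G(y)},\qquad
m_v(x)=\frac12\int_{-1+v}^{1+v}g(x\mid y)\,dy,
\]
where $G(y)$ normalizes $g(\cdot\mid y)$ on $\mathcal I$. Set $\psi_v(x)=Mx^2/2-vx+\sigma^2\log m_v(x)$ on $\mathcal I$. With $\bar x$ the projection onto $\mathcal I$, extend it by $\psi_v(x)=\psi_v(\bar x)+|x-\bar x|+|x-\bar x|^2/2$. Take $\nu_2=m_v\,dx$ and $V=2\psi_v-x^2$.

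\paragraph{Optimality.}
A substitution gives $\int p(x,y)\,d\nu_1(y)=e^{(H_v(x)-\psi_v(x))/\sigma^2}$, where
\[
H_v(x)=\sigma^2\log\Big(\frac12\int_{-1}^1\frac{e^{xy/\sigma^2}}{G(y+v)}\,dy\Big).
\]
Since $H_v=\psi_v$ on $\mathcal I$ and $|H_v'|\le1$ on $\RR$, condition~\eqref{eq:opt} holds.

\paragraph{Closeness.}
Let $y\ge3/4$. Under $g(\cdot\mid y)$, the distance to the right endpoint of $\mathcal I$ is stochastically smaller than an exponential variable of mean $\sigma^2/(y-1/2)\le4\sigma^2$. Thus $\partial_y\log g(x\mid y)\le4$, and symmetrically $\partial_y\log g(x\mid y)\ge-4$ for $y\le-3/4$. Comparing with the intervals $\pm[3/4,7/8]$, we obtain
\begin{equation}\label{eq:edge}
g(x\mid y)\le Cm_v(x)\qquad\text{for }\tfrac78\le|y|\le\tfrac98\text{ and all }v\in[0,\tfrac18].
\end{equation}
It follows that $|m_v-m_0|\le Cv\min(m_0,m_v)$. In particular, $|\log(m_v/m_0)|\le Cv$ and $\chi^2(m_v\mid m_0)\le Cv^2$.

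\paragraph{Convexity.}
For $x\in\mathcal I$, the number $\sigma^2H_v''(x)$ is the variance of the density $g(x\mid\cdot)/(2m_v(x))$ on $[-1+v,1+v]$. Let $y_0$ maximize this density. If $|y_0|\ge7/8$, the density is bounded by $C$, by~\eqref{eq:edge}. Otherwise $y_0$ is a critical point. Restricting a Gaussian to an interval decreases its variance, so $\partial_y^2\log g\ge-1/(M\sigma^2)$. The density then stays above half its maximum within distance $\sigma\sqrt M$ of $y_0$.

In both cases, for small $\epsilon$, the density is at most $2/(\sigma\sqrt M)$. Its variance is thus at least $M\sigma^2/48=\sigma^2$. So $\psi_v''\ge1$ on $\mathcal I$, and $V$ is convex on $[-1,1]$.

\paragraph{The two hypotheses.}
Fix $v>0$, and set $\phi_0=2\psi_0-x^2$ and $\phi=M(\psi_v-\psi_0)/v=-M\bar x+O(\epsilon)$. The instances indexed by $0$ and $v$ have parameters $0$ and $2v/M$. Let $X\sim m_v$ and $Y\sim\nu_1$. As $\epsilon\to0$, the law of $MX$ converges, uniformly in $v$, to that of the projection of $Y+v$ onto $[-1/2,1/2]$. This limit has variance $1/6-v^2/4$. So Assumption~\ref{ass:feat} holds for both instances with $C_\phi=1$ and $\amin=1/18$, once $\epsilon$ is small. Taking $v$ to be a small multiple of $n^{-1/2}$ gives the claim.

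For $\epsilon=0$, take $\psi_v=Mx^2/2-vx$ on $\mathcal I$, with the same extension. Then $\nu_2$ is the law of the projection of $(Y+v)/M$ onto $\mathcal I$. Only its two endpoint masses $1/4\pm v/2$ depend on $v$. The $\chi^2$-divergence is again $O(v^2)$, and the same conclusion follows.\qed

\end{document}
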